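# An Exponential Lower Bound for Learning Preference Distributions on Planar Networks From Three Distances per User

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tatli, Nowak and Vinayak showed that a distribution of user preferences on a line can be learned from one distance answer per user. We determine how far this extends to known networks in which the distances to all the items would suffice to locate a user. In the noiseless setting, we show that $\mu$ answers per user identify every distribution, where $\mu$ is the Colin de Verdière number of the network. For every $\mu\ge2$ we give a network on which fewer answers fail. The worst-case number of answers is therefore one for paths, two for outerplanar networks and three for planar networks. Our main result is that identifiability with three answers can be useless for learning. We construct planar networks with at most $m$ nodes and four items on which every procedure that asks each user three queries, even adaptively, needs $2^{\Omega(m)}$ users. With unit edge lengths the bound is $2^{\Omega(\sqrt m)}$. Conversely, for fixed accuracy and confidence on planar networks, $2^{O(m)}$ users always suffice with three answers, and polynomially many suffice with four.

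**Index Terms**—Preference learning, distribution learning, planar graphs, lower bounds

## I. INTRODUCTION

We study the *number of answers per user* needed to learn a preference distribution from distance queries. Users and items occupy nodes of a known network, and a user who is shown an item reports the shortest-path distance to it. Suppose that the distances to all the items would locate any user. Without this assumption, no number of answers determines the distribution. Collecting all these distances can be expensive, since a star on $m$ nodes already needs $m-2$ items.

Tatli, Nowak and Vinayak [1] proved that on a discrete line any two items identify the distribution from one answer per user. They bounded the estimation error in terms of the condition number of a measurement matrix. They also proposed the problem on graphs, leaving identifiability and recovery guarantees open. This leads to our question: *on a network, how many answers per user identify the distribution, and are that many answers enough to learn it from a reasonable number of users?*

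**Our contributions.** We bound the number of answers by the Colin de Verdière number $\mu$ of the network (Theorem 1) and show that the bound is attained (Example 1). The identifiability theorem of [1] belongs to the case $\mu=1$. Our main result is an exponential lower bound for planar networks at the threshold of three answers (Theorem 2). We complement it with recovery guarantees that contain no unspecified condition number (Theorem 3).

The table gives the resulting worst case over planar networks with at most $m$ nodes, positive edge lengths, and items that locate every user. Answers are noiseless, and the goal is total variation error $1/4$ with probability $2/3$.

| Answers per user | Users needed in the worst case |
|---|---|
| 1 or 2 | no number suffices |
| 3 | $2^{\Theta(m)}$ |
| 4 or more | at most $m^{O(1)}$ |

**Related works.** Balls in a graph with no $K_h$ minor have VC dimension at most $h-1$ [2], [3]. Related set systems were studied by Li and Parter [4], who obtained dimension three for terminals on one face of a planar graph, and by Le and Wulff-Nilsen [5]. Karczmarz and Zheng [6] bounded the pseudodimension of distance vectors by $h-1$.

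In multiclass learning, the relevant obstruction is a pseudo-cube, which defines the Daniely–Shalev-Shwartz (DS) dimension [7], [8]. Hanneke, Meng, Moran and Shaeiri [9] showed that on a class of DS dimension $d$, every function is a sum of functions of $d$ coordinates. Pabbaraju [10] deduced a density bound that we use in Theorem 3.

Together, [6] and [9] imply that four answers identify distributions on planar networks, and that $\mu+1$ do in general. We refine the minor-building method of [2], [3] to reach the sharp values three and $\mu$, with no restriction on where the items lie.

We know of no earlier lower bound like Theorem 2. Its proof uses the classical stepped surfaces of lozenge tilings [11]. The operation that produces exponential growth is modelled on the Birman–Ko–Lee braid relation [12] and on the braid actions of Fraser [13] and Casals and Gao [14]. No results from those four papers are needed.

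Section II states the results for noiseless answers, and Section III discusses noise. Section IV contains the proofs, and Section V concludes.

## II. NOISELESS CASE: NETWORK SETTING

### A. Problem Setup

A *network* is a connected undirected graph $G$ with node set $V$, $|V|=m\ge2$, and positive edge lengths. Let $\mathcal S\subseteq V$ be a set of $k$ items. For $T\subseteq\mathcal S$, write
$$d_T(u):=(\operatorname{dist}(s,u))_{s\in T}.$$
We call $\mathcal S$ *resolving* if $d_{\mathcal S}$ is injective on $V$.

Users are drawn independently from an unknown probability mass function (pmf) $\mathbf p^*$ on $V$, and each answers at most $t$ queries. The answers of a user queried with the items in $T$ have pmf $\mathbf M_T\mathbf p^*$, where
$$(\mathbf M_Tf)(y):=\sum_{u:\,d_T(u)=y}f(u).$$
The model is *identifiable from $t$ answers* if the vectors $\mathbf M_T\mathbf p$ with $|T|\le t$ determine every pmf $\mathbf p$. The graph model of [1] has $t=1$ and unit edge lengths.

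We write $\mu=\mu(G)$ for the Colin de Verdière number, which does not depend on the edge lengths. We use only the following properties [15], [16].

- A connected graph has $\mu\le1$, $\mu\le2$ or $\mu\le3$ exactly when it is a path, outerplanar or planar, respectively.
- Taking a minor does not increase $\mu$, and $\mu(K_{h+1})=h$.
- Deleting a node decreases $\mu$ by at most one.
- A $\Delta Y$ transformation does not decrease $\mu$. This transformation replaces the edges of a triangle by a new node joined to its three corners.

### B. Identifiability

**Theorem 1** (Identifiability). *For every network $G$ and every resolving item set, the model is identifiable from $\mu(G)$ answers.*

The following example shows that the bound cannot be lowered for any value $\mu=h\ge2$, even with unit edge lengths.

**Example 1.** Take three legs of two edges each, joined at a center $o$. Put items $s_1,s_2$ at the midpoints of two legs. Call $o$ and the three ends *hubs*. Their distance vectors to $(s_1,s_2)$ are the four points of $\{1,3\}^2$.

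For each hub $x$ and each $A\subseteq\{3,\dots,h\}$, attach a new leaf $u_{x,A}$ to $x$, with one exception: $u_{o,\emptyset}$ is the existing midpoint of the third leg. Finally, add items $s_3,\dots,s_h$, and join $s_i$ to $u_{x,A}$ whenever $i\in A$.

The new items are at distance three from $s_1$ and $s_2$. All earlier distances to $s_1$ and $s_2$ were at most four, so they are unchanged. For $i\ge3$, the distance from $s_i$ to $u_{x,A}$ is one if $i\in A$ and three otherwise. Hence the nodes $u_{x,A}$ realize each vector of
$$\{2,4\}^2\times\{1,3\}^{h-2}$$
exactly once. Items are recognized by a zero coordinate, and hubs by their first two coordinates, so the item set is resolving.

The uniform distributions on the two parity classes of this cube agree on every $h-1$ coordinates. Thus $h-1$ answers fail, and $\mu\ge h$ by Theorem 1. Deleting $s_3,\dots,s_h$ leaves a tree, so $\mu=h$. For $h=3$ the network is planar.

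### C. Lower Bound

By Theorem 1, infinitely many users with three answers each determine the distribution on a planar network with a resolving item set. The next theorem shows how many users this can take.

**Theorem 2** (Exponential lower bound). *There is an absolute constant $c>0$ such that, for all sufficiently large $m$, there are a planar network with at most $m$ nodes and integer edge lengths, a resolving set of four items, and pmfs $\mathbf p^+,\mathbf p^-$ with disjoint supports that have the following property.*

*Suppose a procedure, possibly adaptive and randomized, asks at most three queries of each of $N$ users. If its output satisfies $TV(\hat{\mathbf p},\mathbf p^*)<1/2$ with probability at least $2/3$ for both $\mathbf p^*=\mathbf p^+$ and $\mathbf p^*=\mathbf p^-$, then*
$$N\ge 2^{cm}.$$
*The same statement holds for networks with unit edge lengths, with $2^{c\sqrt m}$ in place of $2^{cm}$.*

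On these networks, a single user who answers all four queries distinguishes $\mathbf p^+$ from $\mathbf p^-$ with certainty.

### D. Recovery Guarantees

Let $t\le k$. Assign $n_q$ users to each $t$-element set $T\subseteq\mathcal S$, and let $\hat{\mathbf q}_T$ be the empirical pmf of their answers. Let $\mathbf p_{\rm sol}$ solve the linear program
$$\underset{\mathbf p\ge0,\ \mathbf 1^{\top}\mathbf p=1}{\text{minimize}}\quad \max_{|T|=t}\|\mathbf M_T\mathbf p-\hat{\mathbf q}_T\|_1.\tag{1}$$

**Theorem 3** (Recovery guarantee). *Let $\mathcal S$ be resolving, and let $t\in\{\mu,\mu+1,2\mu\}$ with $t\le k$. With probability at least $1-\delta$,*
$$TV(\mathbf p^*,\mathbf p_{\rm sol})\le\kappa\,\frac{\sqrt m+\sqrt{2\log(k^t/\delta)}}{\sqrt{n_q}},$$
*where one may take*
$$\kappa=\begin{cases}2^{\mu m}\,k^{2\mu},&t=\mu,\\ 2^{\mu^2+3\mu}\,m\,k^{2\mu},&t=\mu+1,\\ k^{2\mu},&t=2\mu.\end{cases}$$

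The total number of users is $\binom kt n_q$. Since $k\le m$, and $\mu\le3$ for planar networks, this gives the upper bounds in the table. If there are fewer items than permitted answers, each user can simply be located.

## III. NOISY CASE: NETWORK SETTING

Suppose that, given the user's location, each answer is corrupted independently by a known noise matrix that depends only on the item. This extends the noise model of [1] to several answers.

**Corollary 1.** *The lower bounds of Example 1 and Theorem 2 hold for all such noise matrices. Theorem 1 holds if each noise matrix has full column rank.*

For the first statement, a procedure with exact answers can simulate the noise. For the second, the noisy answers to $T$ have pmf equal to a Kronecker product of noise matrices applied to $\mathbf M_T\mathbf p^*$, and this product has full column rank.

## IV. PROOFS

### A. Proof of Theorem 1

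A nonempty finite set $Y\subset\mathbb R^h$ is a *pseudo-cube* if, for every $y\in Y$ and every $i$, some point of $Y$ differs from $y$ in exactly coordinate $i$.

**Lemma 1.** *If $R$ is a set of $h$ items and $d_R(V)$ contains a pseudo-cube $Y$, then $h\le\mu(G)$.*

*Proof.* The case $h\le1$ is immediate. Suppose that $h=2$ and $G$ is a path, embedded isometrically in $\mathbb R$. The nodes whose vectors lie in $Y$ form a nonempty finite set that is invariant under reflection in each item. It is then invariant under a nonzero translation, which is impossible. Thus $h=2$ forces $\mu\ge2$. Now let $h\ge3$ and $R=\{s_1,\dots,s_h\}$.

**Step I: Labels.** Let $r$ be the lexicographically least point of $Y$. Give each node $v$ the label
$$L(v):=\operatorname*{arg\,min}_{i\in[h]}\big(\operatorname{dist}(s_i,v)-r_i\big)\subseteq[h].$$

Every nonempty $T\subseteq[h]$ occurs as a label. To see this, start at $r$ and change the coordinates outside $T$ one at a time, in decreasing order of index, staying in $Y$. When coordinate $i$ changes, the coordinates before it still agree with $r$, so its new value exceeds $r_i$. A node with the final vector has label $T$.

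If $i\in L(v)$ and $w$ lies on a shortest path from $v$ to $s_i$, then
$$i\in L(w)\subseteq L(v).\tag{2}$$
Indeed, moving from $v$ to $w$ reduces the distance to $s_i$ by $\operatorname{dist}(v,w)$, and reduces every other distance by at most that amount.

**Step II: Connected pieces.** By (2), the nodes with label $\{i\}$ form a connected set $V_i$ containing $s_i$. Also, each connected component of the nodes with label $\{i,j\}$ is adjacent to both $V_i$ and $V_j$.

Consider the subgraph induced by nodes whose labels have at least three elements. Let $C$ be a component of it containing a node with label $[h]$. Following a shortest path from that node to $s_i$ shows that $C$ is adjacent to $V_i$ or to a node with a label $\{i,j\}$.

Contract $V_i$ to a node $i$, and $C$ to a node $0$. For each pair $\{i,j\}$, choose one component with that label, adjacent to $C$ if possible, and contract it to a node $w_{ij}$. Call the pair *marked* if $w_{ij}$ is adjacent to $0$. Every $i$ is adjacent to $0$ or belongs to a marked pair.

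**Step III: The minor.** Take a maximal matching of marked pairs. For each unmatched $i$ that is not adjacent to $0$, choose a marked pair $\{i,j\}$ and contract $w_{ij}$ into $i$. By maximality $j$ is matched, so no pair is chosen twice. Contract every other $w_{ij}$ whose pair is outside the matching into either $i$ or $j$.

The resulting minor contains the graph obtained from $K_{h+1}$ by $\Delta Y$ transformations on the edge-disjoint triangles $\{0,i,j\}$, with $\{i,j\}$ in the matching. Hence $\mu(G)\ge h$. $\square$

**Lemma 2** (cf. [9]). *For $R\subseteq\mathcal S$ and $Y\subseteq d_R(V)$, the functions that depend on at most $\mu$ coordinates span $\mathbb R^Y$.*

*Proof.* Otherwise, some nonzero $g\in\mathbb R^Y$ has zero marginal on every set of at most $\mu$ coordinates. Choose a minimal set of coordinates on which its marginal is nonzero. This marginal has more than $\mu$ coordinates and sums to zero on every axis-parallel line. Its support is therefore a pseudo-cube, contradicting Lemma 1. $\square$

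If $\mathcal S$ is resolving, Lemma 2 writes the indicator of each node as a sum of functions of at most $\mu$ distances. Taking expectations proves Theorem 1. $\square$

### B. Proof of Theorem 2

We first move a small integer table across the plane so that its entries grow exponentially and then shrink back. Its history gives a large signed measure on $\mathbb Z^4$ with bounded three-coordinate marginals. We then realize the support of this measure as distance vectors in a planar network. Throughout, $n$ is a large integer and all implicit constants are absolute.

**Step I: Moving a table.** A *table* is an integer function on $\mathbb Z^2$ with all row sums and column sums zero, together with a window outside which it vanishes. The window consists of three consecutive columns and between 6 and 12 consecutive rows. Cell $(a,b)$ lies in column $a$ and row $b$, with $a$ increasing to the right and $b$ upward.

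A *step* is a block of four cells in two consecutive rows: the right two cells of the lower row and the left two cells of the upper row. The other two entries of these rows must be zero. We allow two kinds of move.

- **Column move.** Remove the left column of the window and write a copy of it immediately to the right of the window.
- **Row move.** Remove a row or a step from the bottom of the window. Write a row or a step immediately above the window, with zero row sums and the same column sums as the removed block.

Index the columns by their residues modulo three, so that the rows form a cyclic list of vectors in $\mathbb Z^3$. Column moves leave this list unchanged. So do row moves that copy one row. For $j\in\mathbb Z_3$, put $\alpha_j:=e_j-e_{j+1}$. Each row $\rho$ has a unique decomposition
$$\rho=x\,\alpha_{j+1}+\rho(j)\,\alpha_j,\qquad x\in\mathbb Z.$$

When the left column has residue $j$, these two terms are the lower and upper rows of a step. We can therefore *split* any row into these two pieces, for any $j$. Conversely, we can *merge* a multiple of $\alpha_{j+1}$ with a multiple of $\alpha_j$ that directly follows it in the cyclic list.

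We carry out each split or merge as follows. First make one to three column moves to bring residue $j$ to the left. Then make at most eleven copying row moves to bring the required rows to the bottom. Finally make one row move that splits or merges. On cyclic lists, splitting and merging undo each other.

**Step II: Exponential growth.** For integers with $w_0+w_1+w_2=0$, consider the six rows
$$\rho_i(a):=(-1)^i\,w_{a-i},\qquad i\in\mathbb Z_6,\ a\in\mathbb Z_3.\tag{3}$$
They form a table, since $\rho_{i+3}=-\rho_i$.

Fix $\sigma\in\mathbb Z_3$, and split each $\rho_i$ with $j=i+\sigma$. Its upper piece is $(-1)^iw_\sigma\alpha_{i+\sigma}$, and its lower piece is a multiple of $\alpha_{i+\sigma+1}$. The upper piece of $\rho_{i-1}$ is a multiple of $\alpha_{i+\sigma-1}=\alpha_{i+\sigma+2}$, so it can be merged with the lower piece of $\rho_i$. After these six merges, the rows are
$$\rho_i-(-1)^iw_\sigma(\alpha_{i+\sigma}+\alpha_{i+\sigma-1})=\rho_i+(-1)^iw_\sigma\,\alpha_{i+\sigma+1}.$$
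They again have the form (3), with $w_\sigma$ added to $w_{\sigma+1}$ and subtracted from $w_{\sigma+2}$.

Apply this operation with $\sigma=0$, and then the inverse of the operation with $\sigma=1$. The effect is
$$(w_0,w_1)\mapsto(w_0,\,w_0+w_1)\mapsto(2w_0+w_1,\,w_0+w_1).$$
Start from $(w_0,w_1,w_2)=(1,1,-2)$, repeat this $n$ times, and then undo all the splits and merges in reverse order. The window moves up and to the right throughout.

We obtain tables $W^0,\dots,W^J$, consecutive ones differing by one move, with $J=\Theta(n)$. The first and last tables have $\ell_1$ norm $24$, and some table has an entry of size at least $2^n$. Define
$$g(a,b,\theta):=W^\theta(a,b)-W^{\theta-1}(a,b),\qquad 1\le\theta\le J.$$
Then
$$\sum_a g=0,\qquad \sum_b g=0,\qquad \Big\|\sum_\theta g\Big\|_1\le48,\qquad \|g\|_1\ge2^n.\tag{4}$$

**Step III: Two sets of points.** Let $E^+$ be the set of triples $(a,b,\theta)$ such that $(a,b)$ is in the block written at move $\theta$. Define $E^-$ in the same way from the removed blocks. These sets are disjoint, each has $O(n)$ elements, and their union contains the support of $g$.

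For two triples in the same set, write $\Delta$ for the second minus the first. Then
$$\Delta a,\Delta b\ge0\ \Rightarrow\ \Delta\theta\ge0,\qquad\quad \Delta a,\Delta b>0\ \Rightarrow\ \Delta\theta>0.\tag{5}$$
Indeed, a cell enters the window at the first move after which the right and top edges have both reached it. It leaves at the first move after which the left or bottom edge has passed it. Both times are nondecreasing in $a$ and $b$. The second implication follows because no column, row or step has one cell strictly above and strictly to the right of another.

Any 13 consecutive moves include both kinds. Thus each coordinate of the window's lower left corner grows by at least one in 13 moves, and by at most two in one move. Hence there is an absolute integer $K\ge1$ such that any two triples of $E^+\cup E^-$ with $\Delta\theta\ge0$ satisfy
$$\Delta a,\ \Delta b\ \in\ [\,\Delta\theta/K-K,\ \ K\Delta\theta+K\,].\tag{6}$$

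Define two disjoint subsets of $\mathbb Z^4$ by
$$X^\pm:=\{(8K^3a,\ 4K\theta,\ 2b,\ e):\ (a,b,\theta)\in E^\pm,\ e\in\{0,1\}\}.$$
On their union put $F(x):=(-1)^eg(a,b,\theta)$. By (4), summing $F$ over its first, third or fourth coordinate gives zero. Summing over its second coordinate gives a function of $\ell_1$ norm at most $96$. Moreover $\|F\|_1\ge2^{n+1}$.

Put
$$y(x):=(x_1-x_2,\ x_2-x_3,\ x_3-x_4),\qquad Y^\pm:=y(X^\pm).$$
We claim that *no difference of two points of $Y^+$, or of two points of $Y^-$, has the strict sign pattern $(+,-,+)$*. Such a difference would satisfy
$$2K^2\Delta a>\Delta\theta,\qquad \Delta b>2K\Delta\theta,\qquad 2\Delta b>\Delta e.\tag{7}$$
The last inequality gives $\Delta b\ge0$. There are three cases.

- If $\Delta\theta\ge1$, then (6) gives $\Delta b\le2K\Delta\theta$, contradicting (7).
- If $\Delta\theta=0$, then (7) gives $\Delta a,\Delta b>0$, contradicting (5).
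- If $\Delta\theta\le-1$, then (5) gives $\Delta a\le-1$. Applying (6) to the reversed pair gives $|\Delta\theta|\le K|\Delta a|+K^2\le2K^2|\Delta a|$, contradicting the first inequality in (7).

This proves the claim.

For $\Delta\theta\ge0$, (6) also shows that the three coordinates of $\Delta y$ are at least $(8K^2-4K)\Delta\theta$, $2K\Delta\theta$ and $2\Delta\theta/K$, up to additive constants. So, for an absolute integer $K'\ge1$ and all pairs in $X^+\cup X^-$,
$$\|\Delta y\|_1=O(|\Delta\theta|+1),\qquad \Delta y\ge0\ \text{ coordinatewise whenever }\Delta\theta\ge K'.\tag{8}$$

**Step IV: Two planar graphs.** Let $B=\prod_{j=1}^3[\ell_j,\ell_j']$ be the smallest box containing $Y^+\cup Y^-$. Its side lengths are positive and $O(n)$. Consider the four corners
$$c_1=(\ell_1,\ell_2,\ell_3),\quad c_2=(\ell_1',\ell_2,\ell_3),\quad c_3=(\ell_1',\ell_2',\ell_3),\quad c_4=(\ell_1',\ell_2',\ell_3').$$

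**Lemma 3.** *For each sign, there is a subgraph $H^\pm$ of the unit grid in $B$ that has $O(n^2)$ nodes, contains $Y^\pm$ and $c_1,\dots,c_4$, and has graph distance equal to $\ell_1$ distance. It can be drawn in a disk with $c_1,\dots,c_4$ on the boundary in this order.*

*Proof.* In this proof, reverse the sign of the second coordinate. Let $Z:=Y^\pm\cup\{c_1,\dots,c_4\}$. No point of $Z$ exceeds another in all three coordinates. For points of $Y^\pm$ this is the claim in Step III. For the corners it holds because each now has one coordinate at its maximum on $B$ and another at its minimum.

On $\mathbb Z^3$, define
$$\phi(z):=\min_{z'\in Z}\max_j\,(z_j-z_j').$$
This function is integer-valued and nondecreasing, vanishes on $Z$, and satisfies $\phi(z+\mathbf 1)=\phi(z)+1$. Let $H^\pm$ be the grid graph induced by its zeros in $B$.

Given distinct nodes $z,z'$, we find a neighbor of $z$ that is closer to $z'$ in $\ell_1$. If the nodes are coordinatewise comparable, any unit step toward $z'$ works, by monotonicity. Otherwise choose $i,j$ with $z_i<z_i'$ and $z_j>z_j'$. Since $z+e_i\le z-e_j+\mathbf 1$,
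$$\phi(z-e_j)\le0\le\phi(z+e_i)\le\phi(z-e_j)+1.$$
Thus $z+e_i$ or $z-e_j$ is a node. Induction on $\|z-z'\|_1$ proves the statement about distances.

Projection along $\mathbf 1$ is injective on the zeros of $\phi$, and maps grid edges to edges of the triangular lattice. It therefore draws $H^\pm$ without crossings inside the projection of $B$. That projection is a hexagon with $O(n^2)$ lattice points, and $c_1,\dots,c_4$ map to consecutive corners. $\square$

**Step V: The network with unit lengths.** Take disjoint copies of $H^+$ and $H^-$, and join the two copies of each $c_i$ by an edge. This graph is planar: place the two disks at the poles of a sphere and draw the four edges along meridians. The items are the four corners in $H^+$.

Write $D(y):=(\|y-c_i\|_1)_{i=1}^4$. A node $y$ of $H^+$ has distance vector $D(y)$, and a node $y$ of $H^-$ has distance vector $D(y)+\mathbf 1$. Lemma 3 supplies paths of these lengths. No path is shorter, by the triangle inequality and because a path from $H^-$ must use a joining edge. Note that
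$$D_j(y)-D_{j+1}(y)=2y_j-\ell_j-\ell_j',\qquad j=1,2,3.\tag{9}$$

Choose $\xi\in\mathbb Z^4$ with $\xi_j-\xi_{j+1}=-\ell_j-\ell_j'$ for $j=1,2,3$. By (9), each $x\in X^+\cup X^-$ satisfies
$$2x+\xi=D(y(x))+\lambda_x\mathbf 1$$
for an integer $\lambda_x$. These integers differ from one another by $O(n)$. After adding a multiple of $\mathbf 1$ to $\xi$, we may assume that $\min_x\lambda_x=2$.

For each $y\in Y^+\cup Y^-$, attach one pendant path with $\max_x\lambda_x$ edges. Attach it to the copy of $y$ in $H^-$ if there is one, and otherwise to the copy in $H^+$. Each $x\in X^+\cup X^-$ now has a node $u_x$ with distance vector $2x+\xi$.

Every node has a distance vector $D(y)+\lambda\mathbf 1$, and different nodes have different pairs $(y,\lambda)$. By (9) the vector determines the pair, so the four items are resolving. The network is planar, has unit edge lengths, and has $O(n^2)$ nodes.

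**Step VI: Reduction to $O(n)$ nodes.** For the version with integer lengths, discard the pendant paths and treat each graph $H=H^\pm$ as follows.

For $1\le j\le J/K'$, choose a point $y^{(j)}\in Y^\pm$ that comes from move $jK'$. Put $y^{(j)}:=c_1$ for smaller $j$ and $y^{(j)}:=c_4$ for larger $j$. By (8) and the minimality of $B$, this sequence is coordinatewise nondecreasing and its consecutive terms are at distance $O(1)$.

Let $U$ consist of the following nodes of $H$:

- the nodes $y$ with $y^{(j-1)}\le y\le y^{(j+2)}$ for some $j$;
- the nodes on the three sides $c_1c_2$, $c_2c_3$, $c_3c_4$ of $B$.

These sides lie in $H$ by Lemma 3. We have $|U|=O(n)$, and $Y^\pm\subseteq U$ by (8). Every node of $U$ has shortest paths to $c_1$ and $c_4$ inside $U$, either through the points $y^{(j)}$ or along the three sides.

Call $(\ell_1',y_2,\ell_3)$ the *foot* of $y$. It lies on the side $c_2c_3$, and on shortest paths from $y$ to both $c_2$ and $c_3$. For each node off that side, choose as its *parent* a neighbor that is closer to its foot. The parent has the same foot.

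Contract the parent edge of every node outside $U$. Each contracted class contains exactly one node of $U$, with which we identify it. Delete loops and repeated edges, and give each edge of the contracted graph a length equal to the $\ell_1$ distance between its ends.

Contraction preserves planarity of the whole network, and no path is shorter than the $\ell_1$ distance between its ends. The shortest paths inside $U$ survive. Following parents still leads from each node of $U$ to its foot along a path of the original length. Thus all retained nodes keep their distance vectors.

Finally, for $x\in X^+$ attach a leaf $u_x$ to $y(x)\in H^+$ by an edge of length $\lambda_x$. For $x\in X^-$ attach it to $y(x)\in H^-$ by an edge of length $\lambda_x-1$. Again $u_x$ has vector $2x+\xi$, and the items are resolving. This planar network has $O(n)$ nodes.

**Step VII: Indistinguishability.** In either network, put $f(u_x):=F(x)$, and $f:=0$ at all other nodes. Since $\sum_u f(u)=0$, its positive and negative parts, divided by $\|f\|_1/2$, are pmfs $\mathbf p^+$ and $\mathbf p^-$ with disjoint supports. Step III gives
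$$\sum_{|T|=3}\|\mathbf M_T(\mathbf p^+-\mathbf p^-)\|_1\le96\cdot2^{-n}.\tag{10}$$

Change the users' distributions from $\mathbf p^+$ to $\mathbf p^-$ one user at a time. Condition on the other users' locations and on the procedure's randomness. The interaction with the remaining user is then a decision tree, which we extend so that every branch queries three distinct items. Its leaves correspond to events $\{d_T=y\}$ for distinct pairs $(T,y)$ with $|T|=3$. By (10), each change alters the law of the output by at most $48\cdot2^{-n}$ in total variation.

No output is within total variation distance less than $1/2$ of both pmfs. Success probability $2/3$ under both therefore requires $48N2^{-n}\ge1/3$, that is, $N\ge2^n/144$. Take $n$ proportional to $m$ for the network of Step VI, and proportional to $\sqrt m$ for the network of Step V. $\square$

### C. Proof of Theorem 3

For $f\in\mathbb R^V$, write $\|f\|_{(t)}:=\max_{|T|\le t}\|\mathbf M_Tf\|_1$. We first prove
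$$\|f\|_1\le\kappa\,\|f\|_{(t)}.\tag{11}$$

**Step I: The case $t=2\mu$.** Since $\mathcal S$ is resolving, $\|f\|_1=\|\mathbf M_{\mathcal S}f\|_1$. The inequality $\|f\|_1\le k^{2\mu}\|f\|_{(2\mu)}$ is therefore immediate if $k\le2\mu$, so assume $k>2\mu$.

Let $R\subseteq\mathcal S$ have $j$ elements, and let $\pi_i$ delete coordinate $i$. Every $Y\subseteq d_R(V)$ satisfies
$$\sum_{i\in R}|\pi_iY|\ge(j-\mu)|Y|.\tag{12}$$
We recall the argument of [10]. By Lemma 2, $\mathbb R^Y$ has a basis of functions that each use at most $\mu$ coordinates. At most $|\pi_iY|$ of them omit coordinate $i$, and each omits at least $j-\mu$ coordinates. This gives (12).

Put $g:=\mathbf M_Rf$ and $Y_\lambda:=\{y:|g(y)|>\lambda\}$. On any axis-parallel line, $|\sum g|\ge2\max|g|-\sum|g|$. Summing over the lines in direction $i$ gives
$$\|\mathbf M_{R\setminus\{i\}}f\|_1\ge2\int_0^\infty|\pi_iY_\lambda|\,d\lambda-\|g\|_1.$$
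Sum over $i$, and use (12) and $\int_0^\infty|Y_\lambda|\,d\lambda=\|g\|_1$, to obtain
$$\sum_{i\in R}\|\mathbf M_{R\setminus\{i\}}f\|_1\ge(j-2\mu)\|\mathbf M_Rf\|_1.$$

Thus $A_j:=\sum_{|R|=j}\|\mathbf M_Rf\|_1$ satisfies $(j-2\mu)A_j\le(k-j+1)A_{j-1}$. Chaining these inequalities for $2\mu<j\le k$ yields
$$\|f\|_1=A_k\le A_{2\mu}\le k^{2\mu}\|f\|_{(2\mu)}.$$

**Step II: The case $t=\mu$.** Let $|R|>\mu$ and $g:=\mathbf M_Rf$. By Lemma 1, no subset of the support of $g$ is a pseudo-cube. We can therefore list this support as $y^1,y^2,\dots$ so that each point lies on an axis-parallel line containing no later point. Then
$$|g(y^a)|\le\|f\|_{(|R|-1)}+\sum_{b<a}|g(y^b)|.$$
There are at most $m$ points, so $\|g\|_1\le2^m\|f\|_{(|R|-1)}$. Applying this at most $\mu$ times gives $\|f\|_{(2\mu)}\le2^{\mu m}\|f\|_{(\mu)}$, and Step I gives (11).

**Step III: The case $t=\mu+1$.** Fix $R$ with $|R|\le2\mu$ and thresholds $r_s$ for $s\in R$. Let $\beta_s(u)$ be the indicator of $\operatorname{dist}(s,u)\le r_s$.

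We use the following case of [6, Theorem 2.5]: in a network with no $K_h$ minor, no $h$ such indicators take all $2^h$ joint values. Since $\mu(K_{\mu+2})=\mu+1$, it applies with $h=\mu+2$.

We now reduce degrees, as in [17]. For any $\mu+2$ indicators, a missing joint value gives an identically zero product of factors $\beta_s$ or $1-\beta_s$. Expanding it expresses the product of these indicators as a signed sum of fewer than $2^{\mu+2}$ shorter products. After at most $\mu$ rounds, $\prod_{s\in R}\beta_s$ is a signed sum of at most $2^{\mu(\mu+2)}$ products, each with at most $\mu+1$ factors. Hence
$$\Big|\sum_u f(u)\prod_{s\in R}\beta_s(u)\Big|\le2^{\mu(\mu+2)}\|f\|_{(\mu+1)}.$$

By inclusion–exclusion, each entry of $\mathbf M_Rf$ is a signed sum of at most $2^{2\mu}$ such cumulative sums. To obtain the stated constant, note that $\mu-1$ rounds already suffice, because each round lowers the degree and the degree starts at no more than $2\mu$. Each entry is thus at most $2^{2\mu+(\mu-1)(\mu+2)}\|f\|_{(\mu+1)}$ in absolute value. There are at most $m$ nonzero entries, so
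$$\|f\|_{(2\mu)}\le2^{\mu^2+3\mu}\,m\,\|f\|_{(\mu+1)}.$$
Step I again gives (11).

**Step IV: Sampling.** Each $\mathbf M_T\mathbf p^*$ has at most $m$ support points. Cauchy–Schwarz gives $\mathbb E\|\hat{\mathbf q}_T-\mathbf M_T\mathbf p^*\|_1\le\sqrt{m/n_q}$. Changing one observation changes this norm by at most $2/n_q$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ all these norms are at most
$$\eta:=\frac{\sqrt m+\sqrt{2\log(k^t/\delta)}}{\sqrt{n_q}}.$$
On this event the optimal value of (1) is at most $\eta$. Taking marginals does not increase the $\ell_1$ norm, so $\|\mathbf p_{\rm sol}-\mathbf p^*\|_{(t)}\le2\eta$. By (11), $TV(\mathbf p^*,\mathbf p_{\rm sol})\le\kappa\eta$. $\square$

## V. CONCLUSION AND FUTURE WORK

For resolving item sets, the one-answer theorem of [1] is the first case of a sharp bound in terms of the Colin de Verdière number. On planar networks, identification and efficient learning have different worst-case thresholds. Three noiseless answers per user identify every distribution, but a polynomial bound on the number of users requires four.

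Two questions remain open. For planar networks with unit edge lengths, the worst-case number of users with three answers lies between $2^{\Omega(\sqrt m)}$ and $2^{O(m)}$, and we have not determined the exponent. We have also not determined the best polynomial dependence on $m$ and $k$ with four answers.
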